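# Exact Admissible Correlation Regions for the Discretely Observed Multidimensional Integral Fractional Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-correlations of the multidimensional integral fractional Ornstein–Uhlenbeck (mifOU) process have been parametrized over the region in which its driving noise exists. A position likelihood requires validity only at the observation times. We parametrize the exact admissible region for every set of observation times, in every dimension, with or without time reversibility of the noise. We then determine when the two regions coincide. If the Hurst parameters are not all equal, they coincide exactly when the set of times is not porous. For $n$ equally spaced observations, we obtain the asymptotic gap between their boundaries, including its constant. In the bivariate well-balanced model with distinct Hurst parameters, the gap has order $(\log n/n)^{1+2H_*}$ at fixed spacing and $(\log n/n)^{3+2H_*}$ at fixed horizon, where $H_*$ is the smaller Hurst parameter.

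## 1. Introduction

A telemetry device reports an animal's position at a limited set of times. Integrated velocity models assign a likelihood to such records, whatever the schedule. Johnson et al. (2008) took the velocity to be an Ornstein–Uhlenbeck process, and Ramírez-González and Sun (2023) allowed memory by driving it with fractional Brownian motion.

Ramírez-González et al. (2026) coupled the coordinates through a well-balanced multivariate fractional Brownian motion (mfBm), obtaining the mifOU process. Their Theorem 2 gives a bijection from $(-1,1)^3$ onto the admissible correlations of the three-dimensional driver. It uses the partial correlations of Lewandowski et al. (2009), and the authors note that it extends to higher dimensions. The underlying existence criterion for mfBm is Proposition 9 of Amblard et al. (2013), which builds on Lavancier et al. (2009) and Didier and Pipiras (2011). The stationary model of Dugo et al. (2024) uses the same criterion.

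These results give a sufficient condition for validity of the covariance of the recorded positions. They do not say when it is necessary, or how much of the likelihood's domain it omits. The difference between finite-grid and limiting parameter spaces has been studied for Gaussian Markov random fields (Molinaro and Furrer, 2016). We know of no corresponding result for mfBm or processes driven by it.

This article answers both questions. Theorem 1 parametrizes the exact region for arbitrary observation times and classifies all cases in which it equals the region of the driver. Theorem 2 of Ramírez-González et al. (2026) is the case of three well-balanced coordinates observed at all times. Our Theorem 2 gives the sharp asymptotic gap on regular grids. The parametrization is an elementary radial adjustment of the known map. The main contributions are the classification and the sharp gap.

Section 2 defines the model and states the classification. Section 3 treats regular grids, and Section 4 concludes. Appendix A proves Proposition 1, Appendix B contains the analytic estimates and credits the methods behind them, and Appendices C and D prove the two theorems.

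## 2. The admissible region of the observed mifOU process

### 2.1 Model definition and covariance construction

Fix $p\ge2$, $H_j\in(0,1)$ and $\beta_j,\sigma_j>0$ for $j=1,\dots,p$. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The dependence parameter $A$ ranges over the Hermitian $p\times p$ matrices over $\mathbb F$ with zero diagonal, and we write $C=I+A$.

Put $\widehat g(\xi)=\int e^{-\mathrm i\xi x}g(x)\,dx$. For a scalar, vector or matrix $z$, let $z^{[\xi]}=z$ if $\xi>0$ and $z^{[\xi]}=\bar z$ if $\xi<0$. With $\Gamma_{jl}=\Gamma(H_j+H_l+1)\sin\{\pi(H_j+H_l)/2\}$, define

$$
K_{jl}(s,t)=\frac{\sqrt{\Gamma_{jj}\Gamma_{ll}}}{2\pi}\int_{\mathbb R}C_{jl}^{[\xi]}\,
\frac{(e^{\mathrm is\xi}-1)(e^{-\mathrm it\xi}-1)}{|\xi|^{1+H_j+H_l}}\,d\xi .
\tag{1}
$$

For $\mathbb F=\mathbb R$, this is the well-balanced kernel

$$
K_{jl}(s,t)=\frac{\rho_{jl}}2\left(s^{H_j+H_l}+t^{H_j+H_l}-|t-s|^{H_j+H_l}\right),
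\qquad
\rho_{jl}=\frac{\sqrt{\Gamma_{jj}\Gamma_{ll}}}{\Gamma_{jl}}\,C_{jl}.
\tag{2}
$$

For $\mathbb F=\mathbb C$, the matrices $C\succeq0$ give exactly the covariances of standardized mfBm, including the time-irreversible ones (Amblard et al., 2013, Theorem 7 and Proposition 9). The mifOU position kernel is

$$
R_{jl}(s,t)=\sigma_j\sigma_l\int_0^s\!\!\int_0^t e^{-\beta_j(s-x)}K_{jl}(x,y)e^{-\beta_l(t-y)}\,dy\,dx .
\tag{3}
$$

### 2.2 Covariance validity at the observation times

**Definition 1.** For a nonempty set $S\subset(0,\infty)$, the *admissible region* $\mathcal R_S$ is the interior of the set of $A$ for which (3) is a covariance kernel on $S\times S$. The *driver region* is $\mathcal R=\{A:I+A\succ0\}$.

Let $V_j(S)$ be the complex linear span of the functions

$$
g_{j,t}(x)=\frac{1-e^{-\beta_j(t-x)}}{\beta_j}\,\mathbf 1_{[0,t]}(x),\qquad t\in S.
$$

Write $U_Hg(\xi)=|\xi|^{1/2-H}\widehat g(\xi)$, and let $\|\cdot\|$ denote the $L^2(\mathbb R)$ norm. Define

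$$
\mathcal U(S)=\{(U_{H_j}g_j)_{j=1}^p:g_j\in V_j(S)\},\qquad
q_A(u)=\int_{\mathbb R}u(\xi)^*A^{[\xi]}u(\xi)\,d\xi,
$$

$$
\gamma_S(A)=\sup\{-q_A(u):u\in\mathcal U(S),\ \|u\|=1\},\qquad \gamma(A)=-\lambda_{\min}(A).
$$

**Proposition 1.** *The functions $\gamma_S$ and $\gamma$ are continuous and positively homogeneous, $0\le\gamma_S\le\gamma$, and*

$$
\mathcal R=\{\gamma<1\}\subset\{\gamma_S<1\}=\mathcal R_S .
$$

*For finite $S$, let $\Sigma_A$ be the matrix of (3) on $S$. Then $\mathcal R_S=\{A:\Sigma_A\succ0\}$ and*

$$
\gamma_S(A)=1-\lambda_{\min}\big(\Sigma_0^{-1/2}\Sigma_A\Sigma_0^{-1/2}\big).
$$

Thus, for a finite record, $\mathcal R_S$ is exactly the domain of the Gaussian likelihood.

### 2.3 Admissible correlation parametrization

Let $\mathbb D=\{z\in\mathbb F:|z|<1\}$. For $z=(z_{lj})_{l<j}\in\mathbb D^{p(p-1)/2}$, let $L(z)$ be the lower triangular matrix with

$$
L_{jl}=z_{lj}\prod_{k<l}\sqrt{1-|z_{kj}|^2}\quad(l<j),\qquad
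L_{jj}=\prod_{k<j}\sqrt{1-|z_{kj}|^2}.
$$

The partial-correlation map is $T(z)=L(z)L(z)^*-I$. For $p=3$ and $\mathbb F=\mathbb R$, it becomes the map of Ramírez-González et al. (2026) after the rescaling in (2). Set

$$
T_S(z)=\frac{T(z)}{1-\gamma(T(z))+\gamma_S(T(z))}.
$$

**Definition 2.** For $\kappa\in(0,1)$, a set is *$\kappa$-porous* if every bounded open interval $J\subset\mathbb R$ contains an open interval of length $\kappa|J|$ that misses the set. It is *porous* if this holds for some $\kappa$.

**Theorem 1.** *Let $p\ge2$, $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $S\subset(0,\infty)$ be nonempty.*

*(a) The map $T_S$ is a homeomorphism from $\mathbb D^{p(p-1)/2}$ onto $\mathcal R_S$, with inverse*

$$
T_S^{-1}(A)=T^{-1}\!\left(\frac{A}{1+\gamma(A)-\gamma_S(A)}\right).
$$

*(b) One has $\mathcal R_S=\mathcal R$, equivalently $T_S=T$, if and only if at least one of the following holds:*

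- *(i) $S$ is not porous;*
- *(ii) $\mathbb F=\mathbb R$, $H_1=\dots=H_p$, and either $S$ is infinite or $\beta_1=\dots=\beta_p$.*

*(c) If the $H_j$ are pairwise distinct, then for each $\kappa\in(0,1)$ there is $\varepsilon=\varepsilon(H_1,\dots,H_p,\kappa)>0$ such that*

$$
(1+\varepsilon)\mathcal R\subset\mathcal R_S
$$

*for every $\kappa$-porous $S$ and all damping and scale parameters.*

**Remark 1.** Intervals are not porous. Neither is any sequence $t_k\uparrow\infty$ with $t_{k+1}/t_k\to1$, because its gaps within $[t,2t]$ are $o(t)$. The driver region is therefore exact even for the sparse schedule $t_k=k^{10}$. In contrast, finite sets, the schedule $t_k=2^k$, and the middle-thirds Cantor set are porous. Validity at uncountably many times need not imply that the process exists.

## 3. Application to regular observation grids

Let $S_n=\{\Delta,2\Delta,\dots,n\Delta\}$, and assume that the $H_j$ are pairwise distinct. For $A\in\partial\mathcal R$, we measure the gap between the regions by

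$$
E_n(A)=\sup\{t>0:tA\in\mathcal R_{S_n}\}-1 .
$$

Call $A$ *regular* if $\ker(I+A)$ is spanned by a single unit vector $e$ having two nonzero entries $e_j,e_l$, $j\neq l$, with

$$
\arg(e_j/e_l)\not\equiv\pm\tfrac\pi2(H_l-H_j)\pmod\pi .
\tag{4}
$$

A null vector always has at least two nonzero entries, since $I+A$ has unit diagonal. Hence (4) is automatic when $\mathbb F=\mathbb R$. In the well-balanced model, every boundary point is regular for $p=2$, and all but four are regular for $p=3$.

For regular $A$, let $*$ denote the index with the smallest $H_j$ among those with $e_j\ne0$. Put $b_j=\beta_j\Delta$ and

$$
\Phi_j(\omega)=2|\omega|^{1+2H_j}(\omega^2+b_j^2)\sum_{k\ge1}\frac{(2\pi k)^{-1-2H_j}}{4\pi^2k^2+b_j^2},
\qquad
\omega_n=\frac{2}{\pi n}\log\frac1{\Phi_*(1/n)} .
$$

**Theorem 2.** *For every regular $A\in\partial\mathcal R$ and every $\Delta_0>0$,*

$$
E_n(A)=\big(|e_*|^2+o(1)\big)\,\Phi_*(\omega_n),\qquad n\to\infty,
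$$

*uniformly in $\Delta\in(0,\Delta_0]$.*

The uniformity covers both increasing-horizon and fixed-horizon designs. For $p=2$, one has $|e_*|^2=1/2$, and substitution gives the following.

**Corollary 1.** *Consider the bivariate well-balanced model with $H_1<H_2$. Let $\rho_n$ be the largest value of $\rho_{12}$ giving a valid covariance on $S_n$, and let $\rho_\infty=\sqrt{\Gamma_{11}\Gamma_{22}}/\Gamma_{12}$. For fixed $\Delta$,*

$$
\frac{\rho_n}{\rho_\infty}-1\sim
\left(\frac{(1+2H_1)\log n}{\pi^2n}\right)^{1+2H_1}
\sum_{k\ge1}\frac{k^{-1-2H_1}\,\beta_1^2\Delta^2}{4\pi^2k^2+\beta_1^2\Delta^2}.
$$

*For fixed horizon $n\Delta$, with $\zeta$ the Riemann zeta function,*

$$
\frac{\rho_n}{\rho_\infty}-1\sim
\zeta(3+2H_1)\left(\frac{(3+2H_1)\log n}{\pi^2n}\right)^{3+2H_1}.
$$

**Remark 2.** A point of $\mathcal R_S\setminus\overline{\mathcal R}$ defines a Gaussian law for the recorded positions, but no continuous-time mifOU process. Velocity reconstruction should therefore use $\mathcal R$. Corollary 1 shows how far outside it an optimizer can move if it checks only that the position covariance matrix is positive definite.

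## 4. Conclusions

The exact admissible region of the mifOU covariance has a global parametrization for every observation schedule. Apart from the equal-Hurst cases in Theorem 1(b)(ii), porosity decides whether it exceeds the driver region. On regular grids, the gap is governed by the roughest coordinate in the null vector of the boundary matrix. The gap at boundary points that are not regular is not determined here.

## Appendix A. Proof of the covariance result

Let $\mathcal B$ be the space of integrable functions of bounded variation on $\mathbb R$, with norm $\|g\|_{\mathcal B}=\|g\|_{L^1}+\operatorname{TV}(g)$. We use three elementary facts.

**(F1)** Since $|\widehat g(\xi)|\le\min\{\|g\|_{L^1},\operatorname{TV}(g)/|\xi|\}$, one has $\|U_Hg\|\lesssim\|g\|_{\mathcal B}$. If $g_k\to g$ in $L^1$ with bounded total variations, dominated convergence gives $U_Hg_k\to U_Hg$ in $L^2$. Also, $2\pi\int g\bar\varphi=\langle U_Hg,U_{1-H}\varphi\rangle$ for $g,\varphi\in\mathcal B$.

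**(F2)** For $r>0$, replacing $g$ by $r^{-H}g((\cdot-x)/r)$ replaces $u=U_Hg$ by $r^{1/2}e^{-\mathrm ix\xi}u(r\xi)$. Applied in all coordinates, this change of time preserves $\|u\|$ and $q_A(u)$.

**(F3)** Let $t_0<\dots<t_m$ lie in $S\cup\{0\}$. Suppose that $g$ is continuous, is supported in $[t_0,t_m]$, and lies in $\operatorname{span}\{1,e^{\beta_jx}\}$ on each $[t_{k-1},t_k]$. Then $g\in V_j(S)$.

To prove (F3), note that on $(0,\infty)$ the derivative of $g_{j,t}$ has a single jump, at $t$. Subtracting a combination of these functions from $g$ leaves a $C^1$ solution of $f''=\beta_jf'$ on $(0,\infty)$ that vanishes for large $x$, and is therefore zero. The jumps also show that the $g_{j,t}$, $t>0$, are linearly independent.

**Proof of Proposition 1.** Since $g_{j,t}=\int_0^te^{-\beta_j(t-y)}\mathbf 1_{[0,y]}\,dy$, Fubini's theorem applied to (1) and (3) gives

$$
R_{jl}(s,t)=\frac{\sigma_j\sigma_l\sqrt{\Gamma_{jj}\Gamma_{ll}}}{2\pi}
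\int C_{jl}^{[\xi]}\,\overline{U_{H_j}g_{j,s}}\;U_{H_l}g_{l,t}\,d\xi .
$$

After rescaling coefficients, the Hermitian form of $R$ on $S$ is thus $q_C(u)=\|u\|^2+q_A(u)$ on $\mathcal U(S)$. It is nonnegative exactly when $\gamma_S(A)\le1$.

A vector $u$ with one nonzero coordinate gives $\gamma_S\ge0$. Since $A$ and $\bar A$ have the same eigenvalues, $\gamma_S\le\gamma$. Both functions are finite suprema of linear functions of $A$, so they are positively homogeneous and continuous. The interior of $\{\gamma_S\le1\}$ is therefore $\{\gamma_S<1\}$. For finite $S$, linear independence gives $\Sigma_0\succ0$, and the remaining claims follow from the Rayleigh quotient. $\square$

## Appendix B. Estimates for fractional multipliers

### B.1 Porous sets

Lemma 1 is a one-dimensional, half-line variant of the entanglement principle of Feizmohammadi et al. (2024) and Feizmohammadi and Lin (2024). Related Hardy-space arguments appear in García-Ferrero and Rüland (2020). Lemma 2 turns uniqueness into approximation by the Hahn–Banach theorem, as in Ghosh et al. (2020), and then integrates over locations and scales using Calderón's wavelet identity. Porosity plays a similar role in the fractal uncertainty principle (Dyatlov, 2019).

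**Lemma 1.** *Let $\alpha_1,\dots,\alpha_m\in(0,1)$ be distinct. Let $\nu_1,\dots,\nu_m$ belong to a Sobolev space $\mathcal H^{-N}(\mathbb R)$ and vanish on two disjoint bounded open intervals. If $\sum_j\xi^{\alpha_j}\widehat\nu_j(\xi)=0$ for almost every $\xi>0$, then each $\nu_j$ vanishes on the convex hull of the two intervals.*

**Proof.** Let $J$ be either interval. Write $\nu_j=\nu_j^-+\nu_j^+$ for the parts to the left and right of $J$. Both lie in $\mathcal H^{-N}$. Define $F^\pm\in\mathcal H^{-N-1}$ by

$$
\widehat{F^\pm}=\sum_je^{\mp\mathrm i\pi\alpha_j/2}(\pm\mathrm i\xi)^{\alpha_j}\,\widehat{\nu_j^\pm}.
$$

The multiplier $(\mathrm i\xi)^\alpha$ preserves support in a right half-line. Indeed, $(\epsilon+\mathrm i\xi)^\alpha$ acts as convolution with $x_+^{-\alpha}e^{-\epsilon x}/\Gamma(1-\alpha)$ followed by $\epsilon+\partial$, and we may let $\epsilon\downarrow0$. Hence $F^+$ is supported to the right of $J$ and, by reflection, $F^-$ to the left.

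For $\xi>0$, one has $\widehat{F^\pm}=\sum_j\xi^{\alpha_j}\widehat{\nu_j^\pm}$. Thus $F^++F^-$ vanishes on $J$ and has spectrum in $(-\infty,0]$. By boundary uniqueness in the Hardy space, an $L^2$ function with spectrum in a half-line that vanishes on an interval is zero. Mollifying gives $F^++F^-=0$. Since the supports are disjoint, $F^+=0$.

Subtract the identities $F^+=0$ obtained from the two intervals. The parts $\nu_j^0$ lying between the intervals then satisfy $\sum_j\xi^{\alpha_j}\widehat{\nu_j^0}(\xi)=0$ for $\xi>0$. Each $\widehat{\nu_j^0}$ is entire, so the nonzero terms would have distinct orders of vanishing as $\xi\downarrow0$. All terms are therefore zero. $\square$

**Lemma 2.** *Let $H_1,\dots,H_m\in(0,1)$ be distinct. There is $c\in(0,1/2)$, depending only on these numbers, $p$ and $\kappa$, with the following property. If $g_j\in\mathcal B$ and $\partial\prod_{l=1}^p(\partial-\beta_l)g_j=0$ outside a finite $\kappa$-porous set $F$ for every $j$, then $u_j=U_{H_j}g_j$ satisfy*

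$$
\int_0^\infty\Big|\sum_{j=1}^mu_j\Big|^2d\xi\ \ge\ c\sum_{j=1}^m\|u_j\|^2 .
$$

**Proof.** *Step 1: a transform over locations and scales.* For $r>0$, put $P_r(\xi)=\prod_l(\mathrm i\xi-r\beta_l)/(1+r\beta_l)$. Then

$$
2^{-p/2}\min(1,|\xi|)^p\le|P_r(\xi)|\le(1+|\xi|)^p .
\tag{B.1}
$$

Let $\mathcal K=L^2\big((1+|\xi|)^{2p+1}|\xi|^{-1}d\xi\big)$. For $k\in\mathcal K$ and $u\in L^2$, define

$$
W_ku(x,r)=r^{-1/2}\int e^{\mathrm ix\xi/r}u(\xi/r)P_r(\xi)\overline{k(\xi)}\,d\xi .
$$

Write $\|\cdot\|_\circ$ for the norm of $L^2(r^{-2}dx\,dr)$. Plancherel's theorem in $x$ and (B.1) give

$$
\|W_ku\|_\circ^2=2\pi\int|u(\xi)|^2\int_0^\infty|P_r(r\xi)k(r\xi)|^2\frac{dr}r\,d\xi
\le2\pi\|k\|_{\mathcal K}^2\|u\|^2 .
\tag{B.2}
$$

Let $s_j(\xi)=\operatorname{sgn}(\xi)|\xi|^{H_j+1/2}$, fix a nonzero $\chi\in C_c^\infty(-1,1)$, and put $k_j=s_j\widehat\chi\in\mathcal K$. The lower bound in (B.1) gives $\|W_{k_j}u\|_\circ\ge c_0\|u\|$, with $c_0>0$ independent of the $\beta_l$.

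Up to a constant, $s_j(\xi)e^{\mathrm ix\xi/r}u_j(\xi/r)P_r(\xi)$ is the Fourier transform of $\partial\prod_l(\partial-r\beta_l)[g_j(x+r\,\cdot)]$. Consequently,

$$
W_{s_j\widehat\varphi}\,u_j(x,r)=0
\quad\text{if }\varphi\in C_c^\infty\text{ is supported outside }(F-x)/r .
\tag{B.3}
$$

*Step 2: approximation at unit scale.* Fix open intervals $J_-\subset(-2,-1)$ and $J_+\subset(1,2)$, an index $l\le m$, and $\delta>0$. We claim that there are $k\in\mathcal K$ vanishing on $(-\infty,0)$ and $\varphi_j\in C_c^\infty(J_-\cup J_+)$ such that

$$
\mathbf 1_{\{j=l\}}k_l=k+s_j\widehat\varphi_j+\epsilon_j,\qquad\|\epsilon_j\|_{\mathcal K}\le\delta,\qquad j=1,\dots,m.
\tag{B.4}
$$

A continuous functional on $\mathcal K^m$ has the form $(f_j)\mapsto\sum_j\int\bar v_jf_j$, with $v_j\in L^2(|\xi|(1+|\xi|)^{-2p-1}d\xi)$. Suppose that it annihilates every vector $(k+s_j\widehat\varphi_j)_j$. Then $\sum_jv_j=0$ on $(0,\infty)$, and the distributions $\nu_j\in\mathcal H^{-p-2}$ defined by $\widehat\nu_j=s_jv_j$ vanish on $J_\pm$. Lemma 1 with $\alpha_j=1-H_j$ shows that $\nu_l$ vanishes on $(-1,1)$. Hence $\int\bar v_lk_l=0$, and the Hahn–Banach theorem proves the claim.

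*Step 3: integration.* Divide each of $(-2,-1)$ and $(1,2)$ into $M=\lceil2/\kappa\rceil$ equal open cells. Choose (B.4) for each of the $M^2$ pairs of cells. By porosity, for every $(x,r)$ some pair misses $(F-x)/r$. For that pair, (B.3) and (B.4) give, at $(x,r)$,

$$
W_{k_l}u_l=W_k\Big(\mathbf 1_{(0,\infty)}\sum_ju_j\Big)+\sum_jW_{\epsilon_j}u_j .
$$

Bound the right side by the sum of absolute values over all pairs, and apply (B.2). This yields

$$
c_0\|u_l\|\le D_\delta\Big\|\sum_ju_j\Big\|_{L^2(0,\infty)}+\sqrt{2\pi}\,M^2\delta\sum_j\|u_j\| ,
$$

with $D_\delta$ independent of $F$, the $g_j$ and the damping parameters. Sum over $l$ and choose $\delta$ so that $\sqrt{2\pi}\,mM^2\delta\le c_0/2$. $\square$

### B.2 Functions supported in an interval

Exponential instability of unique continuation for fractional operators is known (Rüland and Salo, 2018). Theorem 2 requires the exact exponent in the present geometry. The next two lemmas obtain it through the classical Mellin substitution $x=\tanh s$.

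For $a\in(0,1)$ and $z\in\mathbb C$, define real numbers $c_\pm$ by

$$
z=\Gamma(a)\big(c_+e^{-\mathrm i\pi a/2}+c_-e^{\mathrm i\pi a/2}\big).
$$

Let $J_{a,z}$ be convolution with $c_+x_+^{a-1}+c_-x_-^{a-1}$. Its multiplier is $z^{[\xi]}|\xi|^{-a}$, so

$$
U_HJ_{a,z}=z^{[\xi]}U_{H+a}.
\tag{B.5}
$$

Both $c_\pm$ are nonzero when $z\ne0$ and $\arg z\not\equiv\pm\pi a/2\pmod\pi$.

**Lemma 3.** *Let $e\in\mathbb C^p$ and $\delta\in(0,1)$. For large $L$, there are $G_j\in C_c^\infty(-1,1)$, with $G_j=0$ if $e_j=0$, and $w\in L^2$ with $\|w\|=1$, such that for every fixed real $m\ge0$, as $L\to\infty$,*

$$
\int|\xi|^m|w|^2\,d\xi\sim L^m,\qquad
\big\|(1+|\xi|)^m\big(U_{H_j}G_j-e_j^{[\xi]}w\big)\big\|=O\big(e^{-(1-\delta)\pi L/2}\big).
$$

**Proof.** Define $f(\tanh s)=\exp(\mathrm iLs-L^{2/3}s^2)$, and set $f=0$ outside $(-1,1)$. This function is smooth on $\mathbb R$.

We first locate its spectrum. Put $F(v)=e^{-\mathrm iLx}f(x)$ with $x=L^{-1/3}v=\tanh s$, and let $y=L^{1/3}s$. Then

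$$
F=e^{\mathrm i\phi(y)-y^2},\qquad\phi'(y)=L^{2/3}\tanh^2(L^{-1/3}y),\qquad
\frac d{dv}=\cosh^2(L^{-1/3}y)\frac d{dy}.
$$

Each derivative of $\phi$ is $O(1+y^2)$ uniformly in $L\ge1$, and $|y|\ge|v|$. Thus $F$ and each of its derivatives are $O(e^{-v^2/2})$, uniformly in $L$. Moreover, $|F|\ge e^{-1}$ for $|v|\le1/2$. Under the probability density $|\widehat f|^2/\|\widehat f\|^2$, the variable $(\xi-L)/L^{1/3}$ therefore has bounded moments of every order.

Fix $H_0\in(\max_jH_j,1)$ and put $w_0=U_{H_0}f'$. It follows that $\|w_0\|\asymp L^{4/3-H_0}$ and $\int|\xi|^m|w_0|^2\sim L^m\|w_0\|^2$. With $a=H_0-H_j$, the function $f_j=J_{a,e_j}f'$ satisfies $U_{H_j}f_j=e_j^{[\xi]}w_0$.

Next we truncate $f_j$. Fix a small $\eta>0$. For $\pm t\ge1+\eta$,

$$
f_j(t)=c_\pm\frac d{dt}\int_{-1}^1\{\pm(t-x)\}^{a-1}f(x)\,dx .
$$

Move the contour to $x=\tanh(s+\mathrm i\theta)$, $s\in\mathbb R$, where $\theta=(1-\eta)\pi/2$. The integrand is analytic in the intervening part of the upper half-plane and has Gaussian decay in $s$. The new arc has finite length and distance $\gtrsim_\eta|t|$ from $t$. On it, $|f|\le\exp(-L\theta+L^{2/3}\theta^2)$. Hence, for each integer $k\ge0$,

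$$
|f_j^{(k)}(t)|\lesssim e^{-(1-2\eta)\pi L/2}|t|^{a-2-k},\qquad|t|\ge1+\eta .
$$

Multiply $f_j$ by a smooth cutoff equal to one on $[-1-\eta,1+\eta]$ and supported in $[-1-2\eta,1+2\eta]$. The discarded part and each of its derivatives have $L^1$ norm $O(e^{-(1-2\eta)\pi L/2})$. The weighted norms in the statement obey the same bound.

Finally, divide by $\|w_0\|$, shrink time by the factor $1+3\eta$ using (F2), and rename $(1+3\eta)L$ as $L$. It suffices to choose $\eta$ with $(1-2\eta)/(1+3\eta)\ge1-\delta$. $\square$

**Lemma 4.** *Let $0<H<\tilde H<1$, $a=\tilde H-H$ and $\delta>0$. Let $z\ne0$ satisfy $\arg z\not\equiv\pm\pi a/2\pmod\pi$. For $g,\tilde g\in\mathcal B$ supported in $[-1,1]$, put $u=U_Hg$ and $\tilde u=U_{\tilde H}\tilde g$. Then, uniformly in $g$, $\tilde g$ and $L\ge1$,*

$$
\|\tilde u\|_{L^2(-L,L)}\lesssim e^{(1+\delta)\pi L/2}\,\|u-z^{[\xi]}\tilde u\|+L^{-1}\|\tilde u\| .
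$$

**Proof.** Choose $\eta\in(0,1)$ with $(1+2\eta)/(1-\eta)<1+\delta$. By (F2), we may assume that the supports lie in $[-1+\eta,1-\eta]$, at the cost of replacing $L$ by $L/(1-\eta)$.

Write $J=J_{a,z}$. The Fourier transform of $J\tilde g$ is integrable. If $\varphi\in\mathcal B$ vanishes on $[-1,1]$, then $\int g\bar\varphi=0$, and Parseval's identity with (B.5) gives

$$
\Big|\int\tilde g\,\overline{J^*\varphi}\Big|=\Big|\int(g-J\tilde g)\bar\varphi\Big|
\lesssim\|u-z^{[\xi]}\tilde u\|\,\|\varphi\|_{\mathcal B}.
\tag{B.6}
$$

For $|\lambda|\le L$, we construct $\varphi$ with $J^*\varphi(x)$ close to $e^{\mathrm i\lambda x}$. Set

$$
\varphi(\coth t)=|\sinh t|^{1+a}h(t)/c_{\operatorname{sgn}t},\qquad t\neq0,
$$

with $h$ to be chosen. The identity $|\coth t-\tanh s|=\cosh(t-s)/(|\sinh t|\cosh s)$ gives

$$
J^*\varphi(\tanh s)=(\cosh s)^{1-a}(\psi*h)(s),\qquad\psi(s)=(\cosh s)^{a-1}.
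$$

By the beta integral,

$$
\widehat\psi(\tau)=\frac{2^{-a}}{\Gamma(1-a)}\,
\Gamma\!\left(\frac{1-a+\mathrm i\tau}2\right)\Gamma\!\left(\frac{1-a-\mathrm i\tau}2\right).
$$

Thus $1/\widehat\psi$ is entire. In the strip $|\operatorname{Im}\tau|\le3$, Stirling's formula bounds it by a multiple of $(1+|\tau|)e^{\pi|\operatorname{Re}\tau|/2}$.

Take $\chi\in C_c^\infty(\mathbb R)$ equal to one where $|\tanh s|\le1-\eta/2$. Put $\Lambda=(1+2\eta)L$ and

$$
Y(s)=\chi(s)\psi(s)e^{\mathrm i\lambda\tanh s},\qquad
\Theta(\tau)=\frac1{\sqrt\pi}\int_{-\Lambda}^{\Lambda}e^{-(\tau-v)^2}dv,\qquad
\widehat h=\widehat Y\,\Theta/\widehat\psi .
$$

In the strip, $\widehat Y$ is bounded uniformly in $\lambda$, and $|\Theta(\tau)|\lesssim\exp\{-(|\operatorname{Re}\tau|-\Lambda)_+^2\}$. Shifting the inversion contour gives

$$
|h(t)|+|h'(t)|\lesssim L^3e^{\pi\Lambda/2}e^{-3|t|}.
$$

Since $\|\varphi\|_{L^1}\lesssim\int|\sinh t|^{a-1}|h|\,dt$ and $\operatorname{TV}(\varphi)\lesssim\int|(|\sinh t|^{1+a}h)'|\,dt$, we obtain $\|\varphi\|_{\mathcal B}\lesssim L^3e^{\pi\Lambda/2}$.

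For real $|\tau|\ge(1+\eta)L$, the phase $\lambda\tanh s-\tau s$ has derivative of modulus $\gtrsim_\eta|\tau|$, and its higher derivatives are $O(|\tau|)$. Four integrations by parts give $\widehat Y(\tau)=O(\tau^{-4})$. For $|\tau|\le(1+\eta)L$, one has $1-\Theta(\tau)=O(e^{-\eta^2L^2})$. Hence

$$
\int(1+|\tau|)\,|\widehat Y|\,|1-\Theta|\,d\tau=O(L^{-2}).
$$

It follows that $J^*\varphi(x)-e^{\mathrm i\lambda x}=O(L^{-2})$ in $C^1$ on $|x|\le1-\eta/2$. Multiply this error by a cutoff supported there and equal to one on the support of $\tilde g$. Then (F1) and (B.6) yield

$$
|\widehat{\tilde g}(\lambda)|\lesssim L^3e^{\pi\Lambda/2}\|u-z^{[\xi]}\tilde u\|+L^{-2}\|\tilde u\|,\qquad|\lambda|\le L .
$$

The $L^2(-L,L)$ norm of $|\lambda|^{1/2-\tilde H}$ is $O(L)$, and the choice of $\eta$ absorbs the powers of $L$ in the first term. $\square$

## Appendix C. Admissible-correlation parametrization

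**Proof of Theorem 1.** *Part (a).* Cholesky factorization identifies $\mathcal R$ homeomorphically with the lower triangular matrices having unit rows and positive diagonal. The map $z\mapsto L(z)$ onto these matrices has the continuous inverse

$$
z_{lj}=L_{jl}\Big(1-\sum_{k<l}|L_{jk}|^2\Big)^{-1/2}.
$$

Thus $T$ is a homeomorphism onto $\mathcal R$.

Put $d=\gamma-\gamma_S\ge0$. If $\gamma(A)<1$, then $B=A/(1-d(A))$ satisfies $\gamma_S(B)<1$. If $\gamma_S(B)<1$, then $A=B/(1+d(B))$ satisfies $\gamma(A)<1$. These maps are continuous, and they are mutually inverse by homogeneity of $d$. This proves (a).

Homogeneity also shows that $\mathcal R_S=\mathcal R$, $\gamma_S=\gamma$ and $T_S=T$ are equivalent.

*Sufficiency of (b)(i).* Let $e$ be a unit eigenvector of $A$ for the eigenvalue $-\gamma(A)$. Then $q_A(e^{[\xi]}w)=-\gamma(A)\|w\|^2$. By Lemma 3, there are $G_j\in C_c^\infty(-1,1)$ for which $u=(U_{H_j}G_j)_j$ has ratio $-q_A(u)/\|u\|^2$ arbitrarily close to $\gamma(A)$. Fix such functions.

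Since $S$ is not porous, there are intervals in which the largest gap of $S$ is an arbitrarily small fraction of the length. Map these intervals increasingly and affinely onto $(-1,1)$, and choose finite subsets of the images of $S$ with mesh tending to zero. Interpolate $G_j$ at these points by the rescaled piecewise exponential functions of (F3).

On each gap, the interpolant moves monotonically along the segment joining its two endpoint values, whatever the rescaled damping. Its total variation is therefore at most $\operatorname{TV}(G_j)$, and it converges uniformly to $G_j$. Facts (F1)–(F3) give $\gamma_S(A)=\gamma(A)$.

*Sufficiency of (b)(ii).* Here $e$ can be taken real, and $u=e\,U_Hg$ attains the ratio $\gamma(A)$ for any nonzero $g\in\mathcal B$. If all $\beta_j$ agree, take $g=g_{1,t}$ with $t\in S$. Otherwise, it suffices to approximate one nonzero $g$ in all coordinates after a common change of time.

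If $S$ is unbounded, then $\beta_jg_{j,t}(t\,\cdot)\to\mathbf 1_{[0,1]}$ in the sense of (F1) as $t\to\infty$.

If $S$ accumulates at $s\ge0$, let $t\to s$ in $S$ from one side. By (F1), the closure of $V_j(S)$ in the norm $\|U_H\cdot\|$ contains $g_{j,s}$. It also contains $f_j(x)=e^{-\beta_j(s-x)}\mathbf 1_{[0,s]}(x)$, the limit of $(g_{j,t}-g_{j,s})/(t-s)$. It therefore contains

$$
g_{j,t}-g_{j,s}-\beta_j^{-1}\big(1-e^{-\beta_j(t-s)}\big)f_j .
$$

This function equals $|1-e^{-\beta_j(t-x)}|/\beta_j$ between $s$ and $t$, and is zero elsewhere. Map that interval increasingly onto $[0,1]$ and divide by $|t-s|$. The limit is $(1-y)\mathbf 1_{[0,1]}(y)$ or $y\mathbf 1_{[0,1]}(y)$, according to the side, and does not depend on $j$.

*Necessity in (b).* Suppose that $S$ is $\kappa$-porous and that (ii) fails. Then $S\cup\{0\}$ is $\kappa/2$-porous. Lemma 2, with $\kappa/2$, applies to linear combinations of the $g_{j,t}$, $t\in S$. In each of the three possible cases, we give $A$ with $\gamma_S(A)<1=\gamma(A)$. After relabeling, only $A_{12}=\overline{A_{21}}$ is nonzero.

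1. If $H_1\ne H_2$, take $A_{12}=1$. Lemma 2 gives
$$
-q_A(u)=\|u_1\|^2+\|u_2\|^2-\|u_1+u_2\|^2\le(1-c)\|u\|^2 .
$$

2. If $H_1=H_2$ and $\mathbb F=\mathbb C$, take $A_{12}=\mathrm i$. Apply Lemma 2 with $m=1$ to $g_1+\mathrm ig_2$ and to $\overline{g_1-\mathrm ig_2}$. This gives
$$
\|u_1\|^2+\|u_2\|^2+q_A(u)=\int_0^\infty|u_1+\mathrm iu_2|^2+\int_{-\infty}^0|u_1-\mathrm iu_2|^2\ge2c\big(\|u_1\|^2+\|u_2\|^2\big).
$$

3. If $H_1=H_2$, $\beta_1\ne\beta_2$ and $S$ is finite, take $A_{12}=1$. The supremum defining $\gamma_S(A)$ is attained, and it can equal one only if $V_1(S)\cap V_2(S)\ne\{0\}$. A function in this intersection is constant on each gap, continuous on $(0,\infty)$, and eventually zero. It is therefore zero.

*Part (c).* Let $\gamma(A)=1$ and write $C=M^*M$, so that each column of $M$ has norm one. Applying Lemma 2 to each row gives, for $u\in\mathcal U(S)$,

$$
q_C(u)\ge\sum_l\int_0^\infty\Big|\sum_jM_{lj}u_j\Big|^2d\xi\ge c\sum_{l,j}|M_{lj}|^2\|u_j\|^2=c\|u\|^2 .
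$$

Every nonzero $A$ has trace zero, and hence $\gamma(A)>0$. By homogeneity, $\gamma_S\le(1-c)\gamma$. Take $1+\varepsilon=(1-c)^{-1}$. $\square$

## Appendix D. Regular-grid asymptotics

**Proof of Theorem 2.** All estimates below are uniform in $\Delta\in(0,\Delta_0]$. By (F2), we may take $S_n=\{1,\dots,n\}$ with damping parameters $b_j$. Put

$$
\lambda_n=\min\{q_C(u):u\in\mathcal U(S_n),\ \|u\|=1\},\qquad
\varepsilon_n=\Phi_*(\omega_n),\qquad L_n=\frac{n\omega_n}2 .
$$

Since $E_n(A)=\lambda_n/(1-\lambda_n)$, we must show that $\lambda_n\sim|e_*|^2\varepsilon_n$.

The function $\Phi_*$ increases on $(0,\infty)$, satisfies $\Phi_*(t\omega)\le t^5\Phi_*(\omega)$ for $t\ge1$, and obeys $\omega^5\lesssim\Phi_*(\omega)\lesssim\omega$ for $0<\omega\le1$. Hence, for large $n$,

$$
L_n\asymp\log n,\qquad e^{-\pi L_n}\le\varepsilon_n\le(2L_n)^5e^{-\pi L_n},\qquad\omega_n^6=o(\varepsilon_n).
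\tag{D.1}
$$

For $g_j\in V_j(S_n)$, the distribution $\partial(\partial-b_j)g_j$ is a combination of point masses at $0,\dots,n$ and the derivative of the point mass at $0$. Therefore

$$
u_j(\xi)=m_j(\xi)\{P_j(\xi)+d_j\xi\},\qquad
m_j(\xi)=\frac{|\xi|^{1/2-H_j}}{\mathrm i\xi(\mathrm i\xi-b_j)},
\tag{D.2}
$$

where $P_j$ is $2\pi$-periodic and $d_j=\mathrm ig_j(0+)$. In this notation,

$$
\Phi_j(\omega)=|m_j(\omega)|^{-2}\sum_{k\ne0}|m_j(2\pi k)|^2 .
$$

### D.1 Upper bound

Fix $\delta\in(0,1/2)$ and put $\omega=(1+2\delta)\omega_n$. Apply Lemma 3 with $L=(1+2\delta)L_n$, and transfer the functions to $(0,n)$ by (F2). Write $v_j=U_{H_j}G_j$. Since $(1-\delta)(1+2\delta)>1$, (D.1) gives

$$
\|v-e^{[\xi]}w\|^2=o(\varepsilon_n),\qquad
\int|\xi|^m|v_j|^2d\xi=\big(|e_j|^2+o(1)\big)\omega^m\quad(m\ge0).
\tag{D.3}
$$

We approximate $G_j$ by spline quasi-interpolation, in the manner of de Boor and Fix (1973). Let $B_j$ be the continuous function supported in $[-1,1]$, with $B_j(0)=1$, that lies in $\operatorname{span}\{1,e^{b_jx}\}$ on each half of that interval. Then $0\le B_j\le1$, and its integer translates sum to one, so $\widehat B_j(0)=1$.

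Let $\Pi_j$ be the quadratic Taylor polynomial of $1/\widehat B_j$ at zero. Its coefficients are bounded, and $|\widehat B_j\Pi_j-1|\lesssim|\xi|^3$. By (F3),

$$
g_j=\sum_{k=1}^{n-1}\big(\Pi_j(-\mathrm i\partial)G_j\big)(k)\,B_j(\cdot-k)
$$

belongs to $V_j(S_n)$, and it has $d_j=0$. Poisson summation gives

$$
\widehat g_j(\xi)=\widehat B_j(\xi)\sum_{l\in\mathbb Z}(\Pi_j\widehat G_j)(\xi+2\pi l).
$$

By (D.3),

$$
|\xi|^6|\widehat G_j(\xi)|\le n^{1/2}\|G_j^{(6)}\|\lesssim n^{1/2}\omega^{11/2}=O(\omega^3).
$$

The terms with $l\ne0$ therefore sum to $O(\omega^3)$ uniformly on $[-\pi,\pi]$. Using (D.3) with $m=6$ for the remaining term, we find that $u_j=U_{H_j}g_j$ satisfies

$$
\|u_j-v_j\|_{L^2(-\pi,\pi)}+\|v_j\|_{L^2(|\xi|>\pi)}=O(\omega^3).
$$

Hence $\|u\|\ge1-o(1)$. Because $Ce=0$, the band $[-\pi,\pi]$ contributes $o(\varepsilon_n)$ to $q_C(u)$.

If $e_j=0$, then $u_j=0$. Otherwise, periodicity in (D.2) gives

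$$
\int_{|\xi|>\pi}|u_j|^2
=\int_{-\pi}^{\pi}|u_j|^2\,\Phi_j(\xi)\{1+O(|\xi|)\}\,d\xi
\le\big(|e_j|^2+o(1)\big)\Phi_j(\omega)+o(\varepsilon_n).
$$

The inequality uses (D.3) and the fact that $\Phi_j$ is a positive combination of two powers of $|\xi|$. For $j\ne *$ with $e_j\neq0$,

$$
\Phi_j(\omega)\lesssim\omega^{2(H_j-H_*)}\Phi_*(\omega)=o(\varepsilon_n).
$$

Since $C_{**}=1$, we conclude that $\limsup\lambda_n/\varepsilon_n\le(1+2\delta)^5|e_*|^2$. Now let $\delta\downarrow0$.

### D.2 Lower bound

Let $u$ be a unit minimizer, so that $q_C(u)=\lambda_n=O(\varepsilon_n)$. Fix $\delta\in(0,1)$.

*Step 1: low frequencies carry negligible mass.* Project $u(\xi)$ orthogonally onto $e^{[\xi]}$ to write $u=e^{[\xi]}w+r$. Since $e$ spans $\ker C$, one has $\|r\|^2\lesssim\lambda_n$. In particular, $\|u_*\|^2\to|e_*|^2$.

Take $j,l$ as in (4), with $H_j<H_l$, and put $z=e_j/e_l$. Then $\|u_j-z^{[\xi]}u_l\|\lesssim\varepsilon_n^{1/2}$. Lemma 4, transferred to $[0,n]$ with $L=(1-\delta)L_n$, and (D.1) give

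$$
\|u_l\|_{L^2(|\xi|<(1-\delta)\omega_n)}\lesssim e^{(1-\delta^2)\pi L_n/2}\varepsilon_n^{1/2}+L_n^{-1}\longrightarrow0 .
$$

The same conclusion follows for $w$, and then for $u_*$.

*Step 2: high frequencies control the coefficients.* We claim that

$$
\sum_j\big(\|P_j\|_{L^2(-\pi,\pi)}^2+|d_j|^2\big)\lesssim\lambda_n .
\tag{D.4}
$$

For $\xi\in[-\pi,\pi]$, $\Delta\in[0,\Delta_0]$ and a unit vector $(x,d)\in\mathbb C^{2p}$, define $y_k\in\mathbb C^p$ by

$$
(y_k)_j=m_j(\xi+2\pi k)\{x_j+d_j(\xi+2\pi k)\},\qquad k\ge1 .
$$

Each coordinate that is not identically zero is asymptotic to a nonzero multiple of $k^{-1/2-H_j}$ or $k^{-3/2-H_j}$. These exponents are distinct. For the slowest-decaying coordinate $j$, the equality $C_{jj}=1$ implies $(Cy_k)_j\ne0$ for large $k$. Thus $y_k^*Cy_k>0$ for some $k$.

By compactness in $(\xi,\Delta,x,d)$, a fixed finite sum $\sum_{k=1}^{k_0}y_k^*Cy_k$ is bounded below by a positive constant. Extend this bound by homogeneity, substitute $x=(P_j(\xi))_j$, and integrate over $[-\pi,\pi]$. The integrated sum is at most $q_C(u)$, which proves (D.4).

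For fixed $\eta\in(0,1)$, (D.2) and (D.4) give $\int_{|\xi|>\eta}|u_*|^2=O_\eta(\lambda_n)$. Together with Step 1, this yields

$$
\int_{(1-\delta)\omega_n<|\xi|<\eta}|u_*|^2\,d\xi\longrightarrow|e_*|^2 .
\tag{D.5}
$$

*Step 3: the contribution of aliased frequencies.* Put $N_j=u_j/m_j=P_j+d_j\xi$, and let $\|\cdot\|_\eta$ be the $L^2(-\eta,\eta)$ norm. For $|\xi|\le1$,

$$
|m_j|^{-1}\lesssim|\xi|^{1/2},\qquad|m_*/m_j|\lesssim|\xi|^{H_j-H_*}.
$$

Also, $\|u_j-(e_j/e_*)^{[\xi]}u_*\|\lesssim\lambda_n^{1/2}$ by Step 1, and $\|N_*\|_\eta\lesssim\lambda_n^{1/2}$ by (D.4). For $j\ne *$, either $e_j=0$ or $H_j>H_*$. Hence there is $\vartheta\in(0,1/2]$ such that

$$
\|N_j\|_\eta\lesssim\eta^{\vartheta}\lambda_n^{1/2},\qquad j\ne *,
\tag{D.6}
$$

with a constant independent of $\eta$.

Choose $k_1$ so that, for all $\Delta\le\Delta_0$,

$$
Z:=\sum_{0<|k|\le k_1}|m_*(2\pi k)|^2\ge(1-\delta)\sum_{k\ne0}|m_*(2\pi k)|^2 .
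$$

Let $\Omega$ be the union of the intervals $2\pi k+(-\eta,\eta)$ with $0<|k|\le k_1$. On the $k$th interval, let $u^\circ(\xi)$ have coordinate $*$ equal to $m_*(2\pi k)N_*(\xi-2\pi k)$ and all other coordinates zero. Set $u^\circ=0$ outside $\Omega$.

We have $N_j(\xi+2\pi k)=N_j(\xi)+2\pi kd_j$, and the $m_j$ are uniformly bounded and Lipschitz on $\Omega$. Thus (D.4) and (D.6) give

$$
\|\mathbf 1_\Omega u-u^\circ\|\lesssim_{k_1}\eta^\vartheta\lambda_n^{1/2}.
$$

Since $q_C^{1/2}$ is a seminorm and $q_C(\mathbf 1_\Omega u)\le\lambda_n$,

$$
\{1+O_{k_1}(\eta^\vartheta)\}\lambda_n\ge q_C(u^\circ)=Z\int_{-\eta}^\eta\frac{|u_*|^2}{|m_*|^2}\,d\xi .
$$

By (D.5) and monotonicity of $\Phi_*$, the right side is at least

$$
(1-\delta)\big(|e_*|^2-o(1)\big)\Phi_*\big((1-\delta)\omega_n\big)\ge(1-\delta)^6\big(|e_*|^2-o(1)\big)\varepsilon_n .
$$

Letting $n\to\infty$, then $\eta\downarrow0$, and then $\delta\downarrow0$ gives $\liminf\lambda_n/\varepsilon_n\ge|e_*|^2$. $\square$
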